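# Optimal Rotation-Invariant Second-Order Guarantees for Kelly Betting in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler bets on adversarial outcomes in a Hilbert space. We ask how much wealth can be guaranteed as a function of the sum $\theta$ of the outcomes and their second-moment operator $V$. We consider all guarantees that are rotation invariant, quasi-convex in $\theta$, and independent of the horizon. The answer is governed by
$$\Phi(\theta,V)=\tfrac12\sup_{\lambda>0}\left[\langle\theta,(V+\lambda)^{-1}\theta\rangle-\log\det(I+V/\lambda)\right].$$
At every $\theta$ and $V$, no such guarantee exceeds $9e^{\Phi}$, after scaling $\theta$ by a universal constant. The scaling can be made arbitrarily close to one at the price of an explicit additive term in the exponent. That term is $O(\log^2d)$ for $d$ eigenvalues proportional to $j^{-p}$, $p>1$. When the direction and range of each outcome are announced, one strategy attains $\Phi$, up to a scaling close to one and a doubly logarithmic term. For that game, in infinite dimension, we also determine exactly which guarantees of the form $\exp(\frac12\langle\theta,f(V)\theta\rangle-\frac12\operatorname{tr}h(V))$, with $f,h\ge0$, are attainable. We deduce lower bounds, for every spectrum, on self-normalized confidence regions and on full-matrix regret.

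## 1 Introduction

Orabona and Pal [2015] study betting on outcomes $|g_t|\le G_t$ whose ranges are announced. They guarantee log-wealth $\theta_T^2/(a(\delta+\sum_t|g_t|G_t))$ minus a penalty, where $\theta_T=\sum_tg_t$ and $a\ge2$. They try several versions of this bound, look for one without $\delta$, and ask how much an arbitrary strategy could guarantee. Their section on Hilbert spaces is left empty.

In a Hilbert space the second moment is an operator $V$, and a guarantee can use its spectrum in many ways. Averaging constant bets under an isotropic Gaussian gives the expression inside the supremum defining $\Phi$. This is the method of mixtures [de la Peña et al., 2009], which underlies the standard confidence regions for linear and kernel bandits [Abbasi-Yadkori et al., 2011]. Other bounds use the condition number [Whitehouse et al., 2023] or a data-dependent regularizer [Janz, 2026]. Online learning has a similar variety of full-matrix regret bounds [Cutkosky and Orabona, 2018, Mhammedi and Koolen, 2020, Cutkosky, 2020].

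We show that, among rotation-invariant quasi-convex bounds, the Gaussian mixtures already give everything, in three senses.

- They are optimal with leading constant one, up to an explicit additive term that is small for polynomially decaying spectra (Theorem 2).
- They are optimal up to universal constants at every $(\theta,V)$, in every dimension (Theorem 3).
- In infinite dimension, every attainable guarantee given by two nonnegative spectral functions $f,h$ is dominated, with no loss, by a geometric mean of Gaussian mixtures (Theorem 4).

We do not determine the sharp constant for flat spectra.

The closest lower bounds concern worst cases. Lattimore [2023] shows that the continuous-time version of the bound of Abbasi-Yadkori et al. [2011] cannot be improved in general. Khamaru et al. [2021] prove minimax lower bounds for adaptive linear regression. Chen et al. [2026] rule out nontrivial scale-invariant bounds on the unregularized self-normalized sum in dimension two or more. Such results leave room for a different bound that is much better at other spectra or in other directions. To exclude this, we build an adversary for each prescribed spectrum and each prescribed position of $\theta$ relative to the eigenvectors. As far as we know, Theorems 2–4 are new.

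Several ingredients are borrowed. The strategies are variants of known ones. The link between attainable bounds and martingale inequalities is standard [Foster et al., 2015]. Playing orthogonally to the current sum comes from Abernethy et al. [2008] and McMahan and Orabona [2014]. The sharp constant uses the interpolation theorem of Ameur [2003], a Nyström-type compression, and a product estimate in the style of Newman [1964].

## 2 Kelly Betting

Let $\mathcal H$ be a real Hilbert space of finite or infinite dimension. The gambler starts from $L_0=1$, bets $w_t\in\mathcal H$, and moves to $L_t=L_{t-1}+\langle w_t,g_t\rangle$. A strategy must keep $L_t\ge0$ on every sequence. Put $\theta_t=\sum_{i\le t}g_i$. There are two versions of the game.

- *With hints.* A vector $G_t$ is announced before the bet, and $g_t=c_tG_t$ with $|c_t|\le1$. We put $V_t=\sum_{i\le t}|c_i|G_iG_i^\top$. In one dimension this is $\sum_i|g_i||G_i|$.
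- *Without hints.* We only know that $\|g_t\|\le1$, and we put $V_t=\sum_{i\le t}g_ig_i^\top$.

A *sign martingale* is a finite sequence $g_t=\varepsilon_tx_t$. Here the $\varepsilon_t$ are independent uniform signs, $x_t$ is a function of the earlier signs, and $\|x_t\|\le1$. It is a legal adversary in both games, with the same $V_t$. Against it, every strategy has $\mathbb EL_T=1$.

Throughout, $V$ is positive semidefinite with finite rank. Its nonzero eigenvalues are $v_1\ge\dots\ge v_d$.

**Definition.** A function $F(\theta,V)\in[0,\infty]$ is *valid* if

1. $F(O\theta,OVO^\top)=F(\theta,V)$ for every orthogonal $O$;
2. $F(\cdot,V)$ is quasi-convex, that is, its sublevel sets are convex;
3. $\mathbb EF(\theta_T,V_T)\le1$ for every sign martingale.

Condition 3 holds whenever some strategy, in either game, guarantees $L_T\ge F(\theta_T,V_T)$ on all finite sequences. Conditions 1 and 2 imply that $F(s\theta,V)$ is nondecreasing in $s\ge0$.

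Define
$$m_{\theta,V}(\lambda)=\langle\theta,(V+\lambda)^{-1}\theta\rangle,\qquad\gamma_V(\lambda)=\sum_j\log(1+v_j/\lambda),$$
so that $2\Phi=\sup_{\lambda>0}(m-\gamma)$. We drop subscripts when they are clear. The function $\Phi$ is nonnegative and convex in $\theta$. It is infinite when $\theta$ is outside the range of $V$.

## 3 Algorithm

In this section we play with hints.

### 3.1 Data dependent bound, fixed $\lambda$

Let $Y$ be the centered Gaussian process on $\mathcal H$ with covariance $\langle x,x'\rangle/\lambda$. Set
$$L_t^\lambda=\mathbb E\prod_{i\le t}\bigl(1+c_i\tanh Y(G_i)\bigr).$$
This is positive, affine in $c_t$, and equal to $L^\lambda_{t-1}$ at $c_t=0$. Hence it is the wealth of a strategy. The hyperbolic tangent is the sigmoid bet of Orabona and Pal [2015].

By concavity of the logarithm,
$$\log(1+c\tanh y)\ge cy-|c|\log\cosh y\ge cy-|c|y^2/2.$$
A Gaussian integral over the span of $G_1,\dots,G_T$ then gives
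$$\log L_T^\lambda\ge\tfrac12\bigl(m_{\theta_T,V_T}(\lambda)-\gamma_{V_T}(\lambda)\bigr).\tag{1}$$

### 3.2 Data dependent bound, all $\lambda$ at once

Call $\Gamma:(0,\infty)\to[0,\infty)$ *regular* if $\Gamma(\lambda)$ is nonincreasing and $\lambda\Gamma(\lambda)$ is nondecreasing. Every $m_{\theta,V}$ is regular, and so is $\gamma_V+\ell$ for $\ell\ge0$.

**Lemma 1.** *Let $\theta$ lie in the span of eigenvectors of $V$ with eigenvalues in $[v_-,v_+]\subset(0,\infty)$. If $\Gamma$ is regular and $m_{\theta,V}\le\Gamma$ on $[a,b]$, then $m_{\theta,V}\le(1+\max\{a/v_-,v_+/b\})\Gamma$ on $(0,\infty)$.*

*Proof.* For $\lambda<a$, use $m(\lambda)\le(1+a/v_-)m(a)$. For $\lambda>b$, use $\lambda m(\lambda)\le\|\theta\|^2\le(1+v_+/b)\,b\,m(b)$. □

**Theorem 1.** *For $0<\eta\le1/10$, there is a strategy with hints such that, whenever $V_T\neq0$,*
$$\log L_T\ge\Phi((1-\eta)\theta_T,V_T)-E(V_T),\qquad E(V)=2\log\Bigl(4+\tfrac2\eta\bigl(\max_j|\log v_j|+\log\tfrac1\eta\bigr)\Bigr).$$

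*Proof.* For $i\in\mathbb Z$, give capital $(|i|+3)^{-2}$ to the strategy with $\lambda=(1+\eta)^i$. Keep the rest, which exceeds $0.3$, in cash. Then $\ell:=2\log L_T+2E(V_T)\ge0$.

For $\lambda\in[\eta v_d,v_1/\eta]$, take the grid point $\lambda'\in[\lambda,(1+\eta)\lambda)$. Its capital is at least $e^{-E(V_T)}$. By (1),
$$m(\lambda)\le(1+\eta)m(\lambda')\le(1+\eta)(\gamma(\lambda)+\ell).$$
Lemma 1 gives $m\le(1+\eta)^2(\gamma+\ell)$ everywhere. Hence $2\Phi((1-\eta)\theta_T,V_T)\le\ell$. □

## 4 Upper Bounds on Rotation-Invariant Guarantees

We now bound every valid $F$. The adversary will choose the final eigenvectors of $V$ after seeing the signs.

A *target* is a pair $(a,w)$ of vectors in $[0,\infty)^d$. Consider a sign martingale in a fixed $d$-dimensional subspace. It *covers* the target at time $t$ if the subspace has an orthonormal basis $e_1,\dots,e_d$, which may depend on the signs, with
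$$\langle\theta_t,e_j\rangle\ge a_j\ \text{ for all }j,\qquad V_t\preceq\sum_jw_je_je_j^\top.$$
Decreasing $a$ or increasing $w$ preserves covering. A constraint with $a_j=0$ can always be met by reversing $e_j$. The target is *reached with probability $p$* if some sign martingale covers it at its last round with probability at least $p$. To *play* $x$ means to append a round $g=\varepsilon x$.

For $\theta$ in the range of $V$, write $\theta_{(j)}$ for its coordinates in an eigenbasis and $|\theta|$ for the vector of their absolute values.

**Lemma 2.** *If $F$ is valid and $(|\theta|,v)$ is reached with probability $p$, then $F(\theta,V)\le2/p$.*

*Proof.* Run the martingale in the range of $V$. On the covering event, let $\bar V=\sum_jv_je_je_j^\top$. Changing signs of coordinates in the basis $(e_j)$ leaves $F(\cdot,\bar V)$ invariant. The vector $\sum_j|\theta_{(j)}|e_j$ is in the convex hull of the sign changes of $\theta_t$. Therefore $F(\theta_t,\bar V)\ge F(\theta,V)$.

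Write $\bar V-V_t$ as a finite sum $\sum_ix_ix_i^\top$ with $\|x_i\|\le1$, and play the $x_i$. This adds a conditionally symmetric vector $\xi$ to $\theta_t$. By quasi-convexity, at least one of $F(\theta_t\pm\xi,\bar V)$ is at least $F(\theta_t,\bar V)$. Pad all paths with zeros to a common length $T$. Then $F(\theta_T,V_T)\ge F(\theta,V)$ with probability at least $p/2$, and condition 3 finishes the proof. □

Let $Z$ be a standard Gaussian. The usual bound on the Mills ratio gives, for $z\ge0$,
$$\mathbb P(Z\ge z)>q(z):=\frac{e^{-z^2/2}}{3(1+z)}.$$

**Lemma 3 (Push).** *Suppose that $(a,w)$ is covered, and that the target $(b,w')$ satisfies $\sum_{j:b_j>0}b_j^2/w'_j\le z^2$. Fix $p<\mathbb P(Z\ge z)$. We can play a fixed number of further rounds so that $(a+b,w+w')$ is covered, in the same basis, on an event of probability at least $p$. This event depends only on the new signs. The variance bounds $w+w'$ hold in any case, and coordinates with $b_j=0$ do not change.*

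*Proof.* If $z=0$, do nothing. Otherwise play $x=(z\sqrt n)^{-1}\sum_jb_je_j$ for $n$ rounds. By Cauchy–Schwarz, $nxx^\top\preceq\sum_jw'_je_je_j^\top$. The push succeeds if the new signs sum to at least $z\sqrt n$. For large $n$ we have $\|x\|\le1$, and the central limit theorem gives the probability. □

The longer constructions are Lemmas 5–7, proved in Section 6. We first use Lemma 5 to get the sharp constant.

**Theorem 2.** *Let $F$ be valid, $V\ne0$, and $0<\eta\le1/10$. Put $\kappa=v_1/v_d$ and*
$$r=2\lceil\log_2\kappa\rceil\lceil\log_3(1/\eta)\rceil+4,\qquad\Delta(V)=\gamma_V(\eta^5v_r)\log(1+\kappa/\eta),$$
*where $v_r$ means $v_d$ if $r>d$. Then, for every $\theta$,*
$$\log F((1-3\eta)\theta,V)\le\Phi(\theta,V)+\Delta(V).$$

*Proof.* We may assume $\Phi=\Phi(\theta,V)<\infty$. Let $\tau=\eta^4v_r$ and $\lambda_0=\eta\tau$. Call $j$ a *top* index if $v_j>\tau$. Let $U$ and $\zeta$ be the parts of $V$ and $\theta$ on the other indices.

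Each top index contributes more than $\log11>2$ to $\gamma_V(\lambda_0)$. So there are at most $\gamma_V(\lambda_0)/2$ of them, and
$$\gamma_V(\lambda)\le\gamma_U(\lambda)+\Delta/2\qquad\text{for }\lambda\ge\eta v_d.$$
We also have $\gamma_V(\lambda_0)\le\Delta/2$.

Put $z_2^2=(1-\eta)\sum_{j\text{ top}}\theta_{(j)}^2/v_j$. For $\lambda\ge\eta v_d$ and $\lambda'=\min(\lambda,\lambda_0)$,
$$z_2^2+m_{\zeta,U}(\lambda)\le m_{\theta,V}(\lambda')\le2\Phi+\gamma_V(\lambda')\le2\Phi+\Delta/2+\gamma_U(\lambda).$$
Letting $\lambda\to\infty$ shows that $z_1^2:=2\Phi+\Delta/2-z_2^2$ is nonnegative. Thus $m_{\zeta,U}\le\gamma_U+z_1^2$ on $[\eta v_d,\infty)$.

If some index is not top, then $r<d$ and the indices $1,\dots,r$ are top. Apply Lemma 5 with $k=(r-4)/2$, using these $r$ indices as its extra coordinates. This is allowed because the ratio $b/a$ in that lemma is $\eta^2v_r/v_d\le\kappa$. With probability $q(z_1)$, we cover $(1-\eta)^{5/2}|\zeta|$ on the other indices, with their variances $v_j$. Each top index has used variance at most $\tau/\eta^3=\eta v_r\le\eta v_j$ if $j\le r$, and none otherwise. If all indices are top, skip this stage.

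Now push the top coordinates, with $b_j=(1-\eta)|\theta_{(j)}|$ and $w'_j=(1-\eta)v_j$. This succeeds with probability at least $q(z_2)$. By Lemma 2,
$$F((1-\eta)^{5/2}\theta,V)\le18(1+z_1)(1+z_2)e^{\Phi+\Delta/4}\le18(2+2\Phi+\Delta/2)e^{\Phi+\Delta/4}.$$

Apply this bound to $\sqrt{1-\eta}\,\theta$, whose exponent is at most $(1-\eta)\Phi$. Since $2+2\Phi+\Delta/2\le\frac2\eta e^{\eta\Phi+\Delta/4}$, we get
$$F((1-\eta)^3\theta,V)\le\tfrac{36}\eta e^{\Phi+\Delta/2}.$$
Finally, $\Delta/2\ge\gamma_V(\lambda_0)\ge5\log(1/\eta)\ge\log(36/\eta)$, and $(1-\eta)^3\ge1-3\eta$. □

For example, let $v_j=v_1j^{-p}$ with $p>1$ and $d\ge2$, and fix $\eta$. Then $r=O(\log d)$ and
$$\gamma_V(\eta^5v_r)\le\int_0^\infty\log\bigl(1+\eta^{-5}(r/x)^p\bigr)\,dx=O(r).$$
So $\Delta=O(\log^2d)$, while $\gamma_V(v_j)\ge j\log2$. For these spectra the theorem identifies the coefficients of both terms of $\Phi$.

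Combining Theorems 1 and 2, a single strategy with hints satisfies
$$L_T\ge e^{-\Delta(V_T)-E(V_T)}\,F((1-4\eta)\theta_T,V_T)$$
on every sequence with $V_T\ne0$, simultaneously for all valid $F$.

For a flat spectrum, $\Delta$ is of order $d$. The next theorem has no such term.

**Theorem 3.** *If $F$ is valid, then for every $\theta$ and $V$,*
$$F(\theta/250,V)\le9e^{\Phi(\theta,V)}.$$

*Proof.* We may assume $V\ne0$ and $\ell:=2\Phi(\theta,V)<\infty$. Define
$$A_j=\sum_{k\ge2}\min(1,v_k/v_j),\qquad B_j=\sum_{k<j}\log(v_k/v_j),$$
$$P_j=\frac1{v_j}\sum_{k\ge j}\theta_{(k)}^2,\qquad Q_j=\sum_{k\le j}\frac{\theta_{(k)}^2}{v_k}.$$
Both $P_j$ and $Q_j$ are at most $2m(v_j)$, and $\gamma(v_j)\le1+A_j+B_j$. Hence
$$\max(P_j,Q_j)\le2(A_j+B_j+1+\ell).\tag{2}$$

Put $j$ in $J_1$, $J_2$ or $J_3$ according to which of $320A_j$, $B_j$ and $320(1+\ell)$ is largest, breaking ties arbitrarily. Let $\theta^i$ be the part of $\theta$ on $J_i$. By quasi-convexity and $3\cdot81\le250$, it suffices to show $F(\theta^i/81,V)\le9e^{\ell/2}$ for each $i$.

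For $j\in J_1$, (2) gives $\sum_{k\ge j}\theta_{(k)}^2\le644\,v_jA_j$. The quantity $v_jA_j=\sum_{k\ge2}\min(v_k,v_j)$ is nonincreasing in $j$. So $|\theta^1|/81$ satisfies the hypothesis of Lemma 6 at every index, and $F(\theta^1/81,V)\le2$.

For $j\in J_2$, we have $Q_j\le4B_j$ and $B_j\ge320\max(j-1,1)\ge160j$. Lemma 7 gives $F(\theta^2/81,V)\le8/3$.

If $J_3$ is nonempty, its largest index has $Q_j\le644(1+\ell)$. So a single push with $z^2=(1+\ell)/10$ reaches $(|\theta^3|/81,v)$. Using $\log(1+z)\le z\le\frac1{10}+\frac52z^2$, we obtain
$$F(\theta^3/81,V)\le2/q(z)\le6e^{0.4+0.3\ell}\le9e^{\ell/2}.\qquad\square$$

For guarantees built from spectral functions, all the losses disappear.

**Theorem 4.** *Let $\mathcal H$ be infinite-dimensional. Let $f,h:[0,\infty)\to[0,\infty)$ be arbitrary functions that vanish at $0$, and let*
$$F(\theta,V)=\exp\left(\tfrac12\langle\theta,f(V)\theta\rangle-\tfrac12\operatorname{tr}h(V)\right).$$
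*The following are equivalent.*

*(i) Some strategy with hints guarantees $L_T\ge F(\theta_T,V_T)$ on all finite sequences.*

*(ii) $F/C$ is valid for some constant $C>0$.*

*(iii) There is a probability measure $\mu$ on $(0,\infty]$ such that, for all $v>0$,*
$$f(v)\le\int\frac{\mu(d\lambda)}{v+\lambda},\qquad h(v)\ge\int\log\Bigl(1+\frac v\lambda\Bigr)\mu(d\lambda).\tag{3}$$

*Proof.* Assume (iii). Use the strategy with wealth $\int L_T^\lambda\,\mu(d\lambda)$, where $L^\infty_T=1$. Then (1) and Jensen's inequality give (i). Clearly (i) implies (ii).

Assume (ii). We first show that
$$\log F(\theta,V)\le\Phi(\theta,V)\qquad\text{for all }\theta\text{ and all }V\ne0.\tag{4}$$
We may take $\theta$ in the range of $V$. Fix $\eta$ and $R>v_1$, and compute $r$ from $\kappa=R/v_d$. Apply Theorem 2 to
$$V^{(n)}=RI_r\oplus V^{\oplus n},\qquad\theta^{(n)}=0\oplus\theta^{\oplus n}.$$
The function $\log F$ is additive over direct sums, and $\Phi(\theta^{(n)},V^{(n)})\le n\Phi(\theta,V)$. Divide by $n$ and let $n\to\infty$. This gives
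$$\log F((1-3\eta)\theta,V)\le\Phi(\theta,V)+\gamma_V(\eta^5R)\log\Bigl(1+\frac R{\eta v_d}\Bigr).$$
The last term vanishes as $R\to\infty$. Letting $\eta\to0$ proves (4).

Let $\mathcal P$ be the weakly compact set of probability measures on $[0,\infty]$. The first integral in (3) is continuous on $\mathcal P$ and the second is lower semicontinuous. So the constraints at each $v$ define a closed subset of $\mathcal P$. By compactness, it suffices to satisfy them at finitely many points $s_1,\dots,s_n$.

Consider the $(x,y)\in\mathbb R^{2n}$ for which some $\mu\in\mathcal P$ satisfies (3) at every $s_j$, with $x_j,y_j$ in place of $f(s_j),h(s_j)$. They form a nonempty closed convex set, stable under decreasing $x$ and increasing $y$. If the values of $f,h$ lie outside it, separation gives $a_j,b_j\ge0$ with
$$\sum_j\bigl(a_jf(s_j)-b_jh(s_j)\bigr)>\sup_{\lambda>0}\sum_j\Bigl(\frac{a_j}{s_j+\lambda}-b_j\log\bigl(1+\tfrac{s_j}\lambda\bigr)\Bigr).$$
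The inequality survives a small increase of the $b_j$ and a common rescaling of $a,b$. So we may take the $b_j$ to be positive integers. Give $V$ the eigenvalue $s_j$ with multiplicity $b_j$, and give $\theta$ squared norm $a_j$ in that eigenspace. This contradicts (4).

Hence $\mu$ exists. It has no mass at $0$, because $h$ is finite. □

Theorem 4 settles the operator version of the family of Orabona and Pal [2015], which is $f(v)=2/(a(v+\delta))$ for $v>0$.

- If $\delta=0$, no penalty $h$ works, for any $a>0$. Indeed, (3) forces $vf(v)\to0$ as $v\to0$.
- If $\delta>0$, some penalty works exactly when $a\ge2$. Indeed, (3) forces $vf(v)\le1$, and a point mass at $\delta$ gives the converse.
- If $\delta>0$ and $a=2$, then $h$ works exactly when $h(v)\ge\log(1+v/\delta)$ for every $v$. Indeed, (3) gives $\int\frac{v\lambda}{v+\lambda}\,d\mu\le\delta$. Letting $v\to\infty$ gives $\int\lambda\,d\mu\le\delta$, and Jensen's inequality applies to $h$.

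## 5 Applications

### 5.1 Self-Normalized Confidence Regions

**Corollary 1.** *Let $\mathcal C(V)$ be convex sets with $\mathcal C(OVO^\top)=O\,\mathcal C(V)$ for all orthogonal $O$. Suppose that $\mathbb P(\theta_T\notin\mathcal C(V_T))\le\alpha$ for every sign martingale. Then, for every $V\ne0$ and $0<\eta\le1/10$,*
$$\mathcal C(V)\supseteq\tfrac1{250}\bigl\{\theta:\Phi(\theta,V)<\log\tfrac1{9\alpha}\bigr\},$$
$$\mathcal C(V)\supseteq(1-3\eta)\bigl\{\theta:\Phi(\theta,V)<\log\tfrac1\alpha-\Delta(V)\bigr\}.$$

*Proof.* The function $\alpha^{-1}\mathbf 1\{\theta\notin\mathcal C(V)\}$ is valid. Apply Theorems 3 and 2. □

Conversely, Theorem 1 and Markov's inequality show that
$$\{\theta:\Phi((1-\eta)\theta,V)\le\log(1/\alpha)+E(V)\}$$
is such a region, with $\mathcal C(0)=\{0\}$. A sublevel set of $\Phi$ is the intersection over $\lambda$ of the ellipsoids of Abbasi-Yadkori et al. [2011]. So, for $\alpha\le1/10$, that intersection is the smallest region of this kind at every $V$, up to a universal factor and the term $E(V)$.

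### 5.2 Online Convex Optimization in Hilbert Spaces

We now play without hints, with $g_t$ the negative subgradients. Let
$$Regret(u)=\sum_{t=1}^T\langle g_t,u-w_t\rangle=\langle u,\theta_T\rangle+1-L_T.$$
This identity is the duality between reward and regret of McMahan and Orabona [2014]. Define the seminorm
$$\|u\|_{V,\ell}=\sup\{\langle u,\theta\rangle:2\Phi(\theta,V)\le\ell\}.$$
By Cauchy–Schwarz, $\|u\|_{V,\ell}^2\le\langle u,(V+\lambda)u\rangle(\gamma_V(\lambda)+\ell)$ for every $\lambda$. The right side has the usual form of a full-matrix bound.

**Theorem 5.** *(a) Take any deterministic algorithm with $Regret(0)\le1$ on all sequences. Let $\psi(u,V)$ be the supremum of $Regret(Ou)$ over orthogonal $O$ and finite sequences with $V_T=OVO^\top$. Then, for all $u$, $V$ and $\ell\ge0$,*
$$\psi(u,V)\ge\tfrac1{250}\|u\|_{V,\ell}-9e^{\ell/2}.$$

*(b) There is an algorithm that, for all $T$ and $u$, guarantees*
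$$Regret(u)\le1+5\|u\|_{V_T,\ell}+5\lambda_*\|u\|,$$
*where $\ell=\log(e^2+2T^2\|u\|)$ and $\lambda_*$ solves $\lambda=\gamma_{V_T}(\lambda)+\ell$.*

The two bounds have the same main term. They differ in the constants, the value of $\ell$, and the term $\lambda_*\|u\|$, which we do not prove necessary.

*Proof.* (a) The function $F(\theta,V)=\max\{0,\,1+\sup_u[\langle u,\theta\rangle-\psi(u,V)]\}$ is rotation invariant and convex in $\theta$. It satisfies $F(\theta_T,V_T)\le L_T$, so it is valid. Apply Theorem 3.

(b) We learn the betting fraction, as Cutkosky and Orabona [2018] do. Fix $\lambda$ and let
$$\Psi_t(\beta)=\langle\beta,\theta_t\rangle-\langle\beta,(V_t+\lambda)\beta\rangle.$$
Bet $w_t=\beta_tL_{t-1}$, where $\beta_t$ maximizes $\Psi_{t-1}$ on the ball $\|\beta\|\le1/2$. Put $x=\langle\beta_t,g_t\rangle$. For $\beta_t+y$ in the ball, optimality of $\beta_t$ gives
$$\Psi_t(\beta_t+y)\le\Psi_{t-1}(\beta_t)+x-x^2+(1-2x)\langle y,g_t\rangle-\langle y,(V_t+\lambda)y\rangle.$$
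We have $x-x^2\le\log(1+x)$. The last two terms sum to at most $\langle g_t,(V_t+\lambda)^{-1}g_t\rangle\le\gamma_{V_t}(\lambda)-\gamma_{V_{t-1}}(\lambda)$. So the log-wealth is at least $\max_{\|\beta\|\le1/2}\Psi_T(\beta)-\gamma_{V_T}(\lambda)$.

Run these strategies for $\lambda=2,4,8,\dots$, with capital $1/\lambda$ each. If $\lambda_*\ge T$ or $L_T\ge T\|u\|$, the claim is immediate. Otherwise, put $\Gamma=\gamma_{V_T}+\ell$. Every dyadic $\lambda\in[\lambda_*,2T]$ then has
$$\max_{\|\beta\|\le1/2}\Psi_T(\beta)\le\Gamma(\lambda)\le\lambda.$$
The ellipsoid $\langle\beta,(V_T+\lambda)\beta\rangle\le\Gamma(\lambda)/4$ therefore lies in the ball. Maximizing $\langle\beta,\theta_T\rangle$ over it gives $\frac12\sqrt{\Gamma m}-\Gamma/4\le\Gamma$, that is, $m(\lambda)\le\frac{25}4\Gamma(\lambda)$. Hence $m\le\frac{25}2\Gamma$ on all of $[\lambda_*,T]$.

Let $\theta'$ be the part of $\theta_T$ on the eigenvalues that are at least $\lambda_*$. All eigenvalues are at most $T$, so Lemma 1 gives $2\Phi(\theta'/5,V_T)\le\ell$. Also, $\|\theta_T-\theta'\|^2\le2\lambda_*m(\lambda_*)\le25\lambda_*^2$. These two facts bound $\langle u,\theta_T\rangle$ as required. □

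## 6 Proofs

**Lemma 4** ([Ameur, 2003]; see [Ameur, 2014, Theorem 2.1 and Section 2.6]). *Let $S$ and $U$ be positive definite operators on two finite-dimensional real Euclidean spaces. If $m_{\zeta,U}(\lambda)\le m_{\xi,S}(\lambda)$ for all $\lambda>0$, then there is a linear map $X$ with*
$$X\xi=\zeta,\qquad\|X\|\le1,\qquad XSX^\top\preceq U.$$

This is the $K$-property for the couples $(\|\cdot\|,\|S^{-1/2}\cdot\|)$ and $(\|\cdot\|,\|U^{-1/2}\cdot\|)$. Their quadratic $K$-functionals are $\lambda\,m(\lambda)$.

**Lemma 5.** *Let $0<\eta\le1/10$ and $U=\operatorname{diag}(u_1,\dots,u_n)$, with $\tau\ge u_1\ge\dots\ge u_n>0$. Put $a=\eta u_n$ and $b=\tau/\eta$. Let $k\ge\lceil\log_2(b/a)\rceil\lceil\log_3(1/\eta)\rceil$ be an integer. Suppose that $m_{\zeta,U}\le\gamma_U+z^2$ on $[a,b]$. Then, in dimension $n+2k+4$, the target*
$$\Bigl(\bigl((1-\eta)^{5/2}|\zeta|,0,\dots,0\bigr),\ \bigl(u,\tau/\eta^3,\dots,\tau/\eta^3\bigr)\Bigr)$$
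*is reached with probability $q(z)$.*

*Proof.* We first make $m$ close to $\gamma_U$, for every outcome of the signs, while keeping $\theta_t$ in a subspace of dimension $k+1$. We then make one push, and finally choose the basis.

*Step 1: nodes and levels.* Cover $[a,b]$ by $\lceil\log_2(b/a)\rceil$ intervals of the form $[x,2x]$. Choose distinct positive nodes $\lambda_1,\dots,\lambda_k$, with at least $\lceil\log_3(1/\eta)\rceil$ in each interval. Put
$$B(s)=\prod_{i=1}^k\frac{s-\lambda_i}{s+\lambda_i}.$$
For $s\ge0$, each factor has modulus at most $1$. It has modulus at most $1/3$ if $s$ and $\lambda_i$ share an interval. So $|B|\le1$ on $[0,\infty)$ and $|B|\le\eta$ on $[a,b]$.

Choose levels $0=s_0<s_1<\dots<s_M=u_1$ that include every $u_j$, with gaps $h_l=s_l-s_{l-1}\le\min(1,\eta a)$. Put $N_l=\#\{j:u_j\ge s_l\}$ and
$$\tilde\gamma(\lambda)=\sum_{l=1}^M\frac{N_lh_l}{s_l+\lambda}.$$
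Since $\gamma_U(\lambda)=\sum_lN_l\int_{s_{l-1}}^{s_l}\frac{ds}{s+\lambda}$, we have $\tilde\gamma\ge(1-\eta)\gamma_U$ on $[a,b]$.

*Step 2: matching $\tilde\gamma$ at the nodes.* Work in dimension $n+k+1$. We maintain an orthogonal decomposition into a subspace $K$ of dimension $k+1$, an active subspace $A$, and frozen directions. Just before stage $l$, we have $\theta_t\in K$, $\dim A=N_l$, and
$$V_t\preceq S\oplus s_{l-1}I_A\oplus\operatorname{diag}(u_j:u_j<s_l),\qquad0\prec S\preceq s_lI_K.$$
Initially $\theta_t=0$ and $S=s_1I_K$.

In stage $l$, play each vector of an orthonormal basis of $A$, scaled by $\sqrt{h_l}$. The variance bound on $K\oplus A$ becomes $S'=S\oplus s_lI_A$. Whatever the signs are, the new $m_{\theta_t,S'}(\lambda)$ exceeds the old $m_{\theta_t,S}(\lambda)$ by exactly $N_lh_l/(s_l+\lambda)$.

Now compress. Let $y_i=(S'+\lambda_i)^{-1}\theta_t$ and $C=s_lI-S'\succeq0$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $C^{1/2}y_i$, and put
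$$S''=s_lI-C^{1/2}\Pi C^{1/2}.$$
Then $S'\preceq S''\preceq s_lI$, so $S''$ is still a variance bound. Also $S''y_i=S'y_i$, so $m_{\theta_t,S''}(\lambda_i)=m_{\theta_t,S'}(\lambda_i)$ at every node.

The operator $s_lI-S''$ has rank at most $k$. Take as the new $K$ a $(k+1)$-dimensional subspace of $K\oplus A$ that contains its range and $\theta_t$. Take as the new $A$ the orthogonal complement in $K\oplus A$. Then $S''$ has the form $S\oplus s_lI_A$. Freeze one direction of $A$ for each $j$ with $u_j=s_l$. This restores the invariant.

After stage $M$, we have $\theta_t\in K$ and $V_t\preceq S\oplus U$, with $0\prec S\preceq\tau I$. The function $m=m_{\theta_t,S}$ equals $\tilde\gamma$ at every node.

*Step 3: between the nodes.* Both $m$ and $\tilde\gamma$ have the form $\int\frac{\sigma(ds)}{s+\lambda}$, with $\sigma$ a finite positive measure on $[0,\infty)$. Fix $\lambda\in[a,b]$ that is not a node, and consider
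$$s\mapsto\frac{1-B(\lambda)B(s)}{s+\lambda}.$$
This rational function vanishes at infinity. It has no pole at $-\lambda$, because $B(\lambda)B(-\lambda)=1$. It is therefore a linear combination of the functions $1/(s+\lambda_i)$, and it has the same integral under the two measures. It follows that
$$|m(\lambda)-\tilde\gamma(\lambda)|\le\eta\,(m(\lambda)+\tilde\gamma(\lambda)).$$
Hence $m\ge(1-\eta)^2\tilde\gamma\ge(1-\eta)^3\gamma_U$ on $[a,b]$.

*Step 4: one push.* Push a new direction with variance $\tau/\eta^2$ and displacement $z\sqrt\tau/\eta$. This succeeds with probability at least $q(z)$, and from now on we assume that it does. Add this direction to $K$ and extend $S$ accordingly. Now $\dim K=k+2$ and $S\preceq\tau\eta^{-2}I$.

On $[a,b]$, the push adds at least $(1-\eta)z^2$ to $m$. So $m_{\theta_t,S}\ge(1-\eta)^3m_{\zeta,U}$ there. By Lemma 1, $m_{\theta_t,S}\ge(1-\eta)^4m_{\zeta,U}$ on $(0,\infty)$. Lemma 4 gives $X:K\to\mathbb R^n$ with
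$$X\theta_t=(1-\eta)^2\zeta,\qquad\|X\|\le1,\qquad XSX^\top\preceq U.$$

*Step 5: the basis.* Identify $K$ with $\mathbb R^{k+2}$ and let $D=(I-(1-\eta)X^\top X)^{1/2}$. The map
$$Wx=(\sqrt{1-\eta}\,Xx,\ Dx,\ 0)$$
is an isometry from $K$ into $\mathbb R^n\oplus\mathbb R^{k+2}\oplus\mathbb R^{k+2}$. Let $\hat U=U\oplus\tau\eta^{-3}I_{2k+4}$. For $y=(y_1,y_2,y_3)$, convexity of the squared norm gives
$$\|S^{1/2}W^\top y\|^2\le\|S^{1/2}X^\top y_1\|^2+\eta^{-1}\|S^{1/2}Dy_2\|^2\le\langle y,\hat Uy\rangle.$$
So $R=\hat U-WSW^\top\succeq0$.

It remains to place the frozen directions. Let $\Pi'$ be the orthogonal projection onto the range of $R^{1/2}W$, and put $R'=R^{1/2}(I-\Pi')R^{1/2}$. Then $0\preceq R'\preceq R$ and $R'W=0$. Moreover, $\hat U-R'$ has rank at most $2k+4$. By Weyl's inequality, for $j\le n$ the $j$-th largest eigenvalue of $R'$ is at least the $(j+2k+4)$-th largest eigenvalue of $\hat U$, which is $u_j$. The corresponding eigenvectors have positive eigenvalues, so they are orthogonal to the range of $W$.

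Send the frozen direction of variance $u_j$ to the $j$-th of these eigenvectors, and use $W$ on $K$. Extend this isometry to an orthogonal map $O$ in dimension $n+2k+4$. Then
$$OV_tO^\top\preceq WSW^\top+R'\preceq\hat U,$$
and the first block of $O\theta_t$ is $(1-\eta)^{5/2}\zeta$. The preimages of the coordinate vectors, suitably oriented, form the required basis. □

**Lemma 6.** *Let $v_1\ge\dots\ge v_d>0$ and $a\in[0,\infty)^d$. Suppose that, for every $j$,*
$$\sum_{k\ge j}a_k^2\le\sum_{k\ge2}\min(v_k,v_j).$$
*Then $(a,v)$ is reached with probability $1$.*

*Proof.* We choose $e_d,e_{d-1},\dots,e_1$ in this order. Put $v_{d+1}=0$. Let $\Pi_j$ be the projection onto the $j$-dimensional subspace orthogonal to $e_{j+1},\dots,e_d$. In stage $j$ we maintain
$$V_t\preceq s\Pi_j+\sum_{k>j}v_ke_ke_k^\top,$$
while $s$ rises from $v_{j+1}$ to $v_j$ in increments $h\le1$.

For each increment, choose $j-1$ orthonormal vectors in the range of $\Pi_j$ that are orthogonal to $\theta_t$. Play each of them, scaled by $\sqrt h$. This increases $\|\Pi_j\theta_t\|^2$ by exactly $(j-1)h$. If the earlier stages arranged $\langle\theta_t,e_k\rangle=a_k$ for $k>j$, then at the end of stage $j$,
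$$\|\Pi_j\theta_t\|^2=\sum_{k\ge j}(k-1)(v_k-v_{k+1})-\sum_{k>j}a_k^2=\sum_{k\ge2}\min(v_k,v_j)-\sum_{k>j}a_k^2\ge a_j^2.$$
For $j\ge2$, we can therefore choose a unit vector $e_j$ in the range of $\Pi_j$ with $\langle\theta_t,e_j\rangle=a_j$. For $j=1$, the remaining direction has component at least $a_1$, once suitably oriented. □

**Lemma 7.** *Let $v_1\ge\dots\ge v_d>0$, $B_j=\sum_{k<j}\log(v_k/v_j)$, and $y\in\mathbb R^d$. Suppose that every $j$ with $y_j\ne0$ satisfies*
$$B_j\ge160j,\qquad\sum_{k\le j}y_k^2/v_k\le4B_j.$$
*Then $(|y|/81,v)$ is reached with probability $3/4$.*

*Proof.* The directions of large variance fluctuate at many scales. We collect these fluctuations in the directions of small variance, by rotating the basis slightly after each one.

*Transfers.* Suppose that $e_j$ has variance bound $w_j\le s$ and $e_k$ has variance bound $s$. For $\sigma\in[0,1]$ and $c=\sqrt{1-\sigma^2}$, replace them by
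$$e_j'=ce_j+\sigma e_k,\qquad e_k'=-\sigma e_j+ce_k.$$
At the vector $x_1e_j'+x_2e_k'$, the old variance bound equals
$$w_j(x_1^2+x_2^2)+(s-w_j)(\sigma x_1+cx_2)^2\le(w_j+2s\sigma^2)x_1^2+2sx_2^2.$$
So the new basis has variance bounds $w_j+2s\sigma^2$ and $2s$. We call this a *transfer to $j$*. Index $j$ will need $n_j=\lceil y_j^2/(128v_j)\rceil$ transfers.

*Trials.* Start with any basis and zero variance bounds. There is one trial for each pair $(k,s)$, where $s$ is an integer power of $4$ and $v_d\le s\le v_k/4$. Run the trials in order of increasing $s$, always orienting the basis so that all components of $\theta_t$ are nonnegative.

In trial $(k,s)$, push coordinate $k$ with variance $s/2$, displacement $\sqrt{s/8}$, and $z=1/2$. Since $\mathbb P(Z\ge1/2)>1/4$, the trials succeed independently, each with probability at least $1/4$. After a success, look for an index $j$ that has $v_j\le s$ and still needs a transfer. If there is one, make a transfer to it from $k$, with $\sigma^2=v_j/(4n_js)$. Otherwise the success is *wasted*.

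*Variances.* The bound on coordinate $k$ is at most $s/2$ before trial $(k,s)$, at most $s$ after the push, and at most $2s$ after the transfer. So it is at most $v_k/2$ when the trials of $k$ end. Only afterwards can $k$ receive transfers, and each adds $v_k/(2n_k)$. Thus the bound never exceeds $v_k$. In particular, $w_j\le s$ at every transfer.

*Components.* A transfer to $j$ multiplies its component by $c$ and adds at least $\sigma\sqrt{s/8}=\sqrt{v_j/(32n_j)}$. Over the transfers to $j$, we have $\prod c^2\ge1-\sum\sigma^2\ge3/4$. After $n_j$ transfers, the squared component is at least
$$\frac{3n_jv_j}{128}\ge\frac{3y_j^2}{128^2}\ge\Bigl(\frac{y_j}{81}\Bigr)^2.$$

*All transfers take place.* Let $M_j$ be the number of trials with $s\ge v_j$. These are the last $M_j$ trials. If $y_j\ne0$, then $j\ge2$ because $B_1=0$, and
$$M_j\ge\frac{B_j}{\log4}-2j\ge\frac{B_j}2\ge160,\qquad\sum_{k\le j}n_k\le\frac{4B_j}{128}+j\le\frac{B_j}{16}\le\frac{M_j}8.\tag{5}$$

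Consider the event that, for every $M\ge160$ not exceeding the number of trials, at least $M/8$ of the last $M$ trials succeed. By Hoeffding's inequality, it fails with probability at most $\sum_{M\ge160}e^{-M/32}<1/4$.

Suppose that this event holds and that some index still needs a transfer at the end. Consider the last wasted success, or the start if there is none. Let $j$ be the largest index that still needs a transfer at that moment. A wasted success at that moment must have $s<v_j$, so all of the last $M_j$ trials come later. At least $M_j/8$ of them succeed, and each of these gives a transfer to an index at most $j$. By (5), this meets all the remaining needs, which is a contradiction. □

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

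Y. Ameur. The Calderón problem for Hilbert couples. *Arkiv för Matematik*, 41, 2003.

Y. Ameur. Interpolation between Hilbert spaces. arXiv:1401.6090, 2014.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In *NIPS*, 2015.

D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

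T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In *COLT*, 2020.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

F. Orabona and D. Pal. Adversarial Kelly betting. Manuscript, October 2015.

J. Whitehouse, Z. S. Wu, and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.
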